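# Selective Addition of Inequalities Can Take Exponentially Many Steps When Dual Residuals and Barrier Parameter Are Reduced Together

Claude

*Autonomous unpublished manuscript*

**Abstract**

Engau and Anjos proposed an interior-point algorithm that adds an inequality once its slack reaches a threshold, and then absorbs the resulting dual infeasibility recursively. Their iteration bound is exponential, and they suggested that simultaneous absorption might lead to a better, infeasible method. We prove a limit on this idea. Consider any primal-feasible path-following method that uses their rule for adding inequalities, never removes one, and reduces the barrier parameter at least as fast as a fixed power of each dual residual. Even from a feasible, perfectly centered start, such a method can need $2^{n/4}/\mathrm{poly}(n)$ steps on linear programs with $n$ variables, polynomially bounded data and inverse polynomial tolerance $\epsilon$. For the infeasible predictor-corrector method with a fixed number $l$ of inequalities, we show that the worst case is $\epsilon^{-l/2}$ up to logarithmic factors, on normalized problems of polylogarithmic dimension. In contrast, simultaneous absorption at a fixed barrier parameter is polynomial. So is the original recursive algorithm, at any recursion depth, once two cases missing from its description are completed.

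**Key Words:** Linear programming, infeasible interior-point algorithms, selective addition of inequalities, lower bounds.

## 1 Introduction

We study linear programming (LP) problems of the form

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad r(x):=Px-q\ge0,\quad x\ge0 \tag{1}$$

with $n$ variables and $\ell\ge1$ inequalities. When few inequalities are expected to matter, an interior-point method (IPM) may start without them and add each one only when the iterate comes close to it.

Engau and Anjos [5] analyzed such a method. It adds inequality $i$ when $r_i(x)$ has fallen to $\mu/\tau$, where $\mu$ is the barrier parameter and $\tau$ is fixed. This preserves centrality and primal feasibility, but creates a dual residual of size $\tau$. The algorithm absorbs the residual before it continues toward optimality, and calls itself recursively if it meets another inequality in the meantime. If $l$ inequalities are added, the bound in [5] is of order $(1/\epsilon)\,l(n+l)^{3/2}\exp(\mathcal O(l/\sqrt{n+l}))$, with the other parameters suppressed.

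Two questions are left open in [5]. The first is whether the algorithm, or a modification, is polynomial without extra conditions. The second is whether the recursion can be replaced by simultaneous absorption of all residuals, possibly giving a new infeasible IPM.

We show that the recursion is not the source of exponential behavior. What matters is whether $\mu$ keeps decreasing during absorption. Standard infeasible IPMs [8, 9] reduce residuals and $\mu$ together. Combined with selective addition, this loses a factor of about $\epsilon^{-1/2}$ for each inequality, and the losses multiply. If the reduction of $\mu$ waits instead, each inequality costs only logarithmically many additional steps.

The closest lower bounds that we know concern the feasible central path. Deza, Nematollahi and Terlaky [4] force exponentially many steps with exponentially many redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [1] do so with coefficients of exponential bit length. We borrow from these papers the idea of counting the segments needed to stay near a curved path. Their bounds are necessarily polynomial in the input length, whereas ours is superpolynomial even for data written in unary. There is no conflict with the polynomial bounds for infeasible IPMs [9], which assume a fixed problem and a starting point that dominates an optimal solution.

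Our construction uses Yarotsky's approximation of the parabola [13], in the polyhedral form studied by Beach, Hildebrand and Huchette [2]. The new ingredient is a chain of inequalities, all inactive at the optimum, each of which makes the method reduce $\mu$ while the primal iterate hardly improves.

The rest of this section states the results and gives an example. Section 2 collects the tools, Section 3 proves the lower and upper bounds, and Section 4 discusses their scope.

### 1.1 Outline of Methods and Main Results

We use essentially the assumptions of [5].

**Assumption 1** *The matrix $A$ has full row rank, problem (1) has an optimal solution, and $r(x)\le Me$ for every feasible $x$, where $e$ is the vector of ones.*

**Assumption 2** *The starting point satisfies $Ax=b$, $A^Ty+s=c$, $(x,s)>0$, $\|Xs-\mu^1e\|\le\mu^1/4$ and $r(x)\ge(\mu^1/\tau)e$, where $\mu^1=x^Ts/n$.*

An *iterate* consists of a set $W$ of added inequalities, a parameter $\mu>0$, and vectors satisfying

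$$Ax=b,\quad x>0,\quad r(x)>0,\quad A^Ty+P_W^Tz+s=c,\quad (s,t)>0,\quad w:=t-z\ge0 .$$

Here $t$ is the dual slack of $r_W$, and $w$ is the residual of the dual constraint $t=z$. We write $\hat x=(x,r_W(x))$, $\hat s=(s,t)$ and $n_W=n+|W|$. A *step* is a line segment of iterates with the same $W$, with a value of $\mu$ assigned to each point. A feasible $x$ is *$\epsilon$-optimal* if $c^Tx$ is within $\epsilon$ of the optimal value.

**Definition 1** *Let $\gamma\in(0,1/2]$ and let $p\ge1$ be an integer. A $(\gamma,p)$-run is a finite sequence of steps and additions that starts with $W=\emptyset$ and $\mu=\mu^1$, and satisfies the following conditions at every point.*

- **(R1)** *$\hat x_j\hat s_j\ge\gamma\mu$ for all $j$, $\ \hat x^T\hat s\le2n_W\mu$, and $\mu\le\mu^1$.*
- **(R2)** *Inequality $i$ is added only when $r_i(x)=\mu/\tau$. The addition sets $(z_i,t_i)=(0,\tau)$ and changes nothing else. We denote the value of $\mu$ at this moment by $\mu_i$.*
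- **(R3)** *For each $i\in W$, the residual $w_i$ never increases, and $\mu\le\mu_i(w_i/\tau)^{1/p}$.*

Condition (R1) describes a wide neighborhood, and (R2) is the rule of [5]. The directions need not be Newton directions, and they may be chosen with full knowledge of the problem.

Condition (R3) holds with $p=1$ if residuals and $\mu$ decrease at the same rate. It also holds for long-step methods whose steps have length at most $\bar\alpha<1$ and satisfy $w(\alpha)=(1-\alpha)w$ and $\mu(\alpha)\le(1-\nu\alpha)\mu$ throughout, for a fixed $\nu\in(0,1]$. Indeed, $(1-\nu\alpha)^p\le1-\alpha$ whenever $p\ge1/(\nu(1-\bar\alpha))$.

**Theorem 1** *Fix $p$ and a rational $\gamma$. There are problems (1) with $l$ inequalities, none active at the unique optimum, and perfectly centered starting points with the following properties. Assumptions 1 and 2 hold with $M=4$ and every $\tau\ge1$, and every $(\gamma,p)$-run that reaches an $\epsilon$-optimal point obeys these bounds.*

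*(a) For each fixed $l\ge 1$ and all small $\epsilon$, there is such a problem with $n=\mathcal O(\log(1/\epsilon))$ that requires $\epsilon^{-l/(2p)}/\mathrm{polylog}(1/\epsilon)$ steps.*

*(b) For each $l\ge2$, there are such a problem with $n=\Theta(l\log l)$ and a tolerance $\epsilon\ge1/\mathrm{poly}(n)$ that require $2^{n/4}/\mathrm{poly}(n)$ steps. All numerators and denominators in the problem data are bounded by $\mathrm{poly}(n)$.*

Section 3.2 states a predictor-corrector algorithm that absorbs all residuals simultaneously. Its *infeasible version* reduces $w$ and $\mu$ at the same rate and produces $(1/2,1)$-runs. Its *fixed-barrier version* reduces $\mu$ only when $w=0$.

**Theorem 2** *Let Assumptions 1 and 2 hold, let $l$ be the number of inequalities added, and put $N=n+l$ and $B=2+M\tau/\epsilon$. An $\epsilon$-optimal point is found*

*(a) by the infeasible version in $\mathcal O\big(\sqrt n\,B^{l/2}\log(nB^{l+1})\big)$ steps;*

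*(b) by the fixed-barrier version in $\mathcal O\big((\sqrt N+l)\log(NB)\big)$ steps;*

*(c) by the recursive algorithm of [5], completed as in Section 3.3.2, in $\mathcal O\big((\sqrt N+lN)\log(NB)+l^{3/2}N\big)$ steps.*

Consider problems with a fixed number $l$ of inequalities, $M\tau\le4$ and $n\le\log^2(1/\epsilon)$. By Theorems 1(a) and 2(a), the worst case of the infeasible version on this class is $\epsilon^{-l/2}$, up to polylogarithmic factors. On the problems of Theorem 1(b), the infeasible version is exponential and the other two algorithms are polynomial.

### 1.2 An Example

This informal example explains the mechanism and is not used in the proofs. Minimize $\kappa v$ over $v\ge u^2$, with $\kappa=10^{-2}$. Suppose that the inequality $u\le1/2$ is added with $\tau=1$ when $\mu\approx\kappa$. While its residual $w$ remains, the method in effect minimizes $\kappa v+w(1/2-u)$. The minimizer has

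$$u=\min\{1/2,\ w/(2\kappa)\}.$$

The iterate is therefore held at the new inequality until $w$ has fallen from $1$ to $\kappa$. If $\mu$ falls at the same rate, then $\mu/\kappa\approx10^{-2}$ at that time, although the objective has not improved.

The iterate now slides down the parabola at a height of about $\mu/\kappa$ above it. A shallow chord can catch it, and adding this chord creates a fresh residual of size $1$. When the iterate is released again, $\mu/\kappa\approx10^{-4}$. After $l$ inequalities it must stay within about $10^{-2l}$ of the parabola, so its steps have length only about $10^{-l}$.

## 2 Preliminaries and New Results

For a given $W$, let

$$\hat A=\begin{bmatrix}A&0\\P_W&-I\end{bmatrix},\qquad \hat c=(c,0),\qquad \hat y=(y,z).$$

Every iterate then satisfies $\hat s=\hat c+(0,w)-\hat A^T\hat y$. Capital letters denote the diagonal matrices of the corresponding vectors, and $\|\cdot\|$ is the Euclidean norm. A point is *$\theta$-centered* if $\|\hat X\hat s-\mu e\|\le\theta\mu$. Additions preserve this property, because the new product $r_it_i$ equals $\mu$.

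### 2.1 The Perturbed Objective

As usual for infeasible IPMs [11], we regard an iterate as feasible for a perturbed problem. Here only the objective changes, to

$$C_w(x):=c^Tx+\sum_{i\in W}w_ir_i(x).$$

**Lemma 2.1** *For every iterate and every $x'$ with $Ax'=b$,*

$$\hat s^T\hat x'-\hat s^T\hat x=C_w(x')-C_w(x). \tag{2}$$

*If also $x'\ge0$ and $r_W(x')\ge0$, then*

$$C_w(x)\le C_w(x')+\hat x^T\hat s. \tag{3}$$

**Proof.** Multiply $\hat s=\hat c+(0,w)-\hat A^T\hat y$ by $\hat x'-\hat x\in\ker\hat A$. For (3), use $\hat s^T\hat x'\ge0$. □

For the upper bounds we also need the barrier function

$$F(x):=C_w(x)/\mu-\sum_{j=1}^n\ln x_j-\sum_{i\in W}\ln\big(r_i(x)/M\big)$$

on $\{Ax=b,\ x>0,\ r_W(x)>0\}$. By (2) and $\hat s>0$, it has a unique minimizer $x^*$, which we call the *center*. Put $\Phi=F(x^*)$. The optimality conditions show that (2) and (3) also hold at the center, with $\hat s^*=\mu(\hat X^*)^{-1}e$.

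**Lemma 2.2** *A $1/2$-centered iterate satisfies $\hat x/2\le\hat x^*\le2\hat x$ and $F(x)\le\Phi+1/4$.*

**Proof.** Put $\pi_j=\hat x_j\hat s_j/\mu$ and $\rho_j=\hat x_j/\hat x_j^*$. The identity $(\hat x-\hat x^*)^T(\hat s-\hat s^*)=0$ gives

$$D^2:=\sum_j\frac{(\rho_j-1)^2}{\rho_j}=\sum_j\frac{(\pi_j-1)(\rho_j-1)}{\rho_j}\le\frac{D}{2\sqrt{\rho_{\min}}}.$$

Since $D\ge|\rho_{\min}-1|/\sqrt{\rho_{\min}}$, we get $\rho_{\min}\ge1/2$. Hence $D^2\le1/2$, which implies $\rho_j\le2$ for all $j$.

Next, by (2) and $\pi_j\ge1/2$,

$$F(x)-\Phi=\sum_j\big(\pi_j(1-1/\rho_j)-\ln\rho_j\big)\le\sum_j(\pi_j-1-\ln\pi_j)\le\sum_j(\pi_j-1)^2\le\tfrac14.\qquad\square$$

### 2.2 Predictor and Corrector Steps

All directions solve the system

$$\hat A\Delta\hat x=0,\qquad \hat A^T\Delta\hat y+\Delta\hat s=-(0,w'),\qquad \hat S\Delta\hat x+\hat X\Delta\hat s=\zeta \tag{4}$$

for some $\zeta$ and some $0\le w'\le w$. A dual step of length $\alpha$ replaces $w$ by $w-\alpha w'$. The next three lemmas ignore the inequalities outside $W$. In each case, positivity along a step follows from centrality by continuity.

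The *predictor step* uses $w'=w$, $\zeta=-\hat X\hat s$ and $\mu(\alpha)=(1-\alpha)\mu$.

**Lemma 2.3** *At a $1/4$-centered iterate, let $\lambda=\|\hat X^{-1}\Delta\hat x\|$ for the predictor direction, and let $\alpha_0=1/(3+3\lambda)$.*

*(a) For $\alpha\le\alpha_0$, the new point is $1/2$-centered and $\hat x(\alpha)\ge\frac23\hat x$.*

*(b) $-\hat c^T\Delta\hat x\ge\frac34\mu\lambda^2$.*

*(c) If $w=0$, then $\alpha_0\ge1/(7\sqrt{n_W})$.*

**Proof.** Let $\chi=\hat X^{-1}\Delta\hat x$, so that $\hat S^{-1}\Delta\hat s=-e-\chi$. Then

$$\hat x_j(\alpha)\hat s_j(\alpha)=\hat x_j\hat s_j\big(1-\alpha-\alpha^2(\chi_j+\chi_j^2)\big).$$

The distance of these products from $\mu(\alpha)e$ is at most $\mu(\alpha)/4+\frac54\mu\alpha^2(\lambda+\lambda^2)$. For $\alpha\le\alpha_0$, the last term is at most $5\mu/36\le\mu(\alpha)/4$, and $\alpha\lambda\le1/3$. This proves (a).

By (4),

$$\hat c^T\Delta\hat x=\hat s^T\Delta\hat x+\Delta\hat s^T\Delta\hat x=-\sum_j\hat x_j\hat s_j\chi_j^2,$$

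which proves (b).

If $w=0$, then $\Delta\hat x^T\Delta\hat s=0$, so $\sum_j\hat x_j\hat s_j\chi_j^2=-\sum_j\hat x_j\hat s_j\chi_j$. By the Cauchy–Schwarz inequality, this sum is at most $\hat x^T\hat s$. Thus $\lambda^2\le5n_W/3$, and (c) follows. □

The *centering step* with target $\beta\mu$ uses $w'=0$, $\zeta=\beta\mu e-\hat X\hat s$ and $\mu(\alpha)=(1-\alpha+\alpha\beta)\mu$. The next lemma is essentially [5, Lemmas 2.4 and 2.7].

**Lemma 2.4** *If the iterate is $1/2$-centered and $|1-\beta|\le1/(5\sqrt{n_W})$, then every point of the centering step, $0\le\alpha\le1$, is $1/2$-centered. If $\beta=1$, its endpoint is $1/4$-centered.*

**Proof.** We have

$$\hat X(\alpha)\hat s(\alpha)-\mu(\alpha)e=(1-\alpha)(\hat X\hat s-\mu e)+\alpha^2\Delta\hat X\Delta\hat s.$$

Since $\Delta\hat x^T\Delta\hat s=0$, [10, Lemma 1] gives $\|\Delta\hat X\Delta\hat s\|\le\frac{\sqrt2}4\|(\hat X\hat S)^{-1/2}\zeta\|^2$, which is at most $\|\zeta\|^2/(\sqrt2\mu)$. In general $\|\zeta\|\le0.7\mu$, so this is below $0.4\mu\le\beta\mu/2$. For $\beta=1$ we have $\|\zeta\|\le\mu/2$, so it is below $\mu/4$. □

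The *feasibility step* for $w'$ uses $\zeta=0$ and moves only the dual variables. It comes from Gondzio and Grothey [7].

**Lemma 2.5** *At a $1/4$-centered iterate, the feasibility direction satisfies $\|\hat X\Delta\hat s\|\le\sqrt{5/3}\,\sum_i w_i'r_i(x)$.*

**Proof.** Let $H=\hat X\hat S^{-1}$ and $\xi=-(0,w')$. By (4), $\Delta\hat x=-H\Delta\hat s$ and $\Delta\hat x^T\Delta\hat s=\Delta\hat x^T\xi$. Hence $\|H^{1/2}\Delta\hat s\|\le\|H^{1/2}\xi\|$. Now use $\hat X=(\hat X\hat S)^{1/2}H^{1/2}$ and $\frac34\mu\le\hat x_j\hat s_j\le\frac54\mu$. □

### 2.3 A Polyhedral Parabola

For $k\ge1$, consider the $n=4k+4$ nonnegative variables $u,\bar u,a,\bar a$ and $g_j,g_j',g_j'',h_{j-1}$ for $1\le j\le k$. With $g_0:=u$ and $h_k:=0$, let $Ax=b$ be the system

$$\begin{gathered}u+\bar u=1,\qquad a+\bar a=3,\\ g_j+g_j'=2g_{j-1},\qquad g_j+g_j''=2-2g_{j-1},\qquad 4h_{j-1}=g_j+h_j\qquad(1\le j\le k).\end{gathered} \tag{5}$$

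This system has full row rank and defines a polytope $Q$. Taking $a=1$ and $g_0=\dots=g_k=1/2$ gives a strictly positive point of $Q$.

We write $v:=u-h_0$ and $T(g):=\min\{2g,2-2g\}$. For $u\in[0,1]$, let $x[u]$ be the point of $Q$ with this value of $u$, with $a=0$, and with $g_j=T(g_{j-1})$ for all $j$. The following fact is known [2, 13], and we include a short proof.

**Lemma 2.6** *On $Q$ we have $u^2\le v\le1$. At $x[u]$ we have $v\le u^2+4^{-k-1}$.*

**Proof.** The function $\psi(g)=2g-g^2$ increases on $[0,1]$ and satisfies $\psi(T(g))=4g(1-g)$. Put $E_j=g_j(1-g_j)-h_j$. Since $0\le g_j\le T(g_{j-1})\le1$,

$$4E_{j-1}=\psi(T(g_{j-1}))-g_j-h_j\ge\psi(g_j)-g_j-h_j=E_j,$$

with equality at $x[u]$. The claims follow from $E_0=v-u^2$, $\ 0\le E_k\le1/4$ and $v\le u\le1$. □

## 3 New Bounds

### 3.1 Main Result

Fix $\gamma$ and $p$. For integers $l,L\ge1$, put

$$k=lL,\qquad n=4k+4,\qquad N=n+l,\qquad \omega=4^{-L},$$

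$$d=\frac{\gamma}{32\,lN},\qquad m_i=4(l+1-i)d\quad(1\le i\le l).$$

Thus $m_1=\gamma/(8N)$ and $m_l=4d$. We require

$$\omega\le\frac{m_1d^2}{8N},\qquad\text{that is,}\qquad 4^L\ge\frac{2^{16}\,l^2N^4}{\gamma^3}. \tag{6}$$

Since $N\le9lL$, this holds whenever $L$ exceeds a suitable constant multiple of $\log(2l/\gamma)$. Note that (6) implies $4^{-k-1}\le d^2/4$. Finally, set

$$\mu^1=\frac{\omega^pd^2}{2N},\qquad \kappa=\frac{m_1\mu^1}2,\qquad \epsilon_0=\frac{\kappa d^2}2=\frac{\gamma^5\,4^{-pL}}{2^{26}\,l^4N^6}.$$

Our problem is

$$\begin{aligned}\min\quad&\kappa\,(v+a/m_1)\\ \text{s.t.}\quad&x\in Q,\\ &r_1(x):=m_1-d+a-u\ge0,\\ &r_i(x):=v-2m_iu+m_i^2-d^2\ge0\qquad(2\le i\le l).\end{aligned} \tag{7}$$

For $i\ge2$, inequality $i$ is the chord of the parabola over $[m_i-d,m_i+d]$, because

$$r_i=(v-u^2)+(u-m_i)^2-d^2. \tag{8}$$

By Lemma 2.6, $c^Tx\ge\kappa u^2$ on $Q$. The unique optimum is $x[0]$, its value is $0$, and every $r_i$ is positive there. Assumption 1 holds with $M=4$. We will also use two further facts: $c^Tx[u]\le\kappa$, and $x[u]$ satisfies inequalities $1,\dots,i$ whenever $u\le m_i-d$.

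**Theorem 3** *Let (6) hold and let $\tau\ge1$. For problem (7), the point with parameter $\mu^1$ on the central path for $W=\emptyset$ satisfies Assumption 2. Every $(\gamma,p)$-run that starts from any iterate with parameter $\mu^1$ and reaches an $\epsilon_0$-optimal point adds all $l$ inequalities and takes at least*

$$\frac{\gamma^{3/2}\,2^{lL}}{405\,lN^2}$$

*steps.*

#### 3.1.1 Proof of Theorem 3: Adding the First Inequality

The variable $a$ is much more expensive than $u$, so it becomes small first. This drives the iterate into inequality 1.

**Lemma 3.1** *Let $x\in Q$ and $A^Ty+s=c$, with $(x,s)>0$, $\ x_js_j\ge\gamma\mu$ for all $j$, and $x^Ts\le2N\mu$. If $u\le2m_1$, then $2N\mu\le\kappa$ and $a\le m_1$.*

**Proof.** Let $s_u$ be the dual slack of $u$. Identity (2) with $W=\emptyset$ and $x'=x[1]$ gives

$$4N\mu=\frac{\gamma\mu}{2m_1}\le s_u\le s^Tx[1]\le2N\mu+\kappa.$$

This proves the first claim. Now let $x'$ be $x$ with $(a,\bar a)$ replaced by $(0,3)$. Then (3) gives $\kappa a/m_1\le2N\mu\le\kappa$. Neither argument uses the sign of $r(x)$. □

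Since $2N\mu^1>\kappa$, every starting point has $u>2m_1$, and so does the central point with parameter $\mu^1$. At that central point,

$$\frac1a-\frac1{3-a}=\frac{\kappa}{m_1\mu^1}=\frac12,$$

so $a=1$. Therefore $r_1\ge3d$, and $r_i\ge3d^2$ for $i\ge2$ by (8). These values exceed $\mu^1/\tau$, which verifies Assumption 2.

Now consider a run as in the theorem. Along it, $u$ varies continuously from a value above $2m_1$ to a value below $d$. Let $T_i$ be the first moment at which $u=m_i-2d$. Then $T_1<\dots<T_l$.

For $i\ge2$, we have $u\ge m_i+2d$ up to time $T_{i-1}$. During this time (8) gives $r_i\ge3d^2>\mu/\tau$. By (R2),

$$\text{inequality } i\ge2 \text{ can be added only after } T_{i-1}. \tag{9}$$

Consider the first moment at which $u=2m_1$. If $W$ were empty, Lemma 3.1 would give $r_1\le-d$, which is impossible for an iterate. By (9), inequality 1 has therefore been added before $T_1$.

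#### 3.1.2 Proof of Theorem 3: Adding Multiple Inequalities

We first show that the residuals cannot lift the iterate away from the parabola, whatever their size.

**Lemma 3.2** *If an iterate of the run has $W=\{1,\dots,i\}$ and $u\le m_i-d$, then*

$$0\le v-u^2\le4^{-k-1}+\frac{4N}{m_1}\cdot\frac{\mu}{\mu^1}.$$

**Proof.** We may assume $v>u^2+4^{-k-1}$. Compared with $x[u]$, the point $x$ then has the same $u$, a larger $v$, and no smaller $a$. Hence $r_j(x)\ge r_j(x[u])$ for all $j$. Since $w\ge0$, inequality (3) with $x'=x[u]$ gives $\kappa(v-u^2-4^{-k-1})\le2N\mu$. Substitute $\kappa=m_1\mu^1/2$. □

The next lemma shows that the reductions of $\mu$ multiply.

**Lemma 3.3** *For $i=1,\dots,l$, we have $W=\{1,\dots,i\}$ at $T_i$, and $\mu\le\omega^i\mu^1$ from $T_i$ onward.*

**Proof.** We use induction on $i$.

*Inequality $i$ is added before $T_i$, and $\mu_i\le\omega^{i-1}\mu^1$.* For $i=1$, this follows from Section 3.1.1 and (R1). For $i\ge2$, consider the first moment at which $u=m_i$. It lies between $T_{i-1}$ and $T_i$. Suppose that $i\notin W$ at this moment. By (9) and the induction hypothesis, $W=\{1,\dots,i-1\}$ and $\mu\le\omega\mu^1$. Lemma 3.2 and (6) give

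$$v-u^2\le d^2/4+d^2/2<d^2.$$

Then $r_i<0$ by (8), a contradiction. So inequality $i$ has been added. By (9) this happened after $T_{i-1}$, and hence $\mu_i\le\omega^{i-1}\mu^1$. Using (9) again, $W=\{1,\dots,i\}$ at $T_i$.

*At $T_i$ the residual $w_i$ is small.* Let $x$ be the point at $T_i$, so $u=m_i-2d$, and let $x'=x[m_i-d]$. Then $r_1(x)-r_1(x')\ge d\ge2d^2$. For $2\le j\le i$, equation (8) and Lemma 2.6 give

$$r_j(x)-r_j(x')\ge(m_j-m_i+2d)^2-(m_j-m_i+d)^2-4^{-k-1}\ge2d^2.$$

By (3),

$$2d^2\sum_{j\le i}w_j\le c^Tx'-c^Tx+2N\mu\le\kappa+2N\mu^1\le4N\mu^1=2d^2\omega^p.$$

Thus $w_i\le\omega^p\le\omega^p\tau$ at $T_i$. By (R3) this remains true afterward, and $\mu\le\omega\mu_i\le\omega^i\mu^1$. □

It remains to count steps. At $T_l$ we have $u=2d$, and the run must still cover the interval $d\le u\le2d$. By Lemmas 3.2 and 3.3 and $\omega^l=4^{-k}$, every later point with $u$ in this interval satisfies

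$$0\le v-u^2\le E:=\frac{5N\,4^{-k}}{m_1}=\frac{40N^2\,4^{-k}}{\gamma}.$$

The part of a step that comes after $T_l$ and has $d\le u\le2d$ is a segment. Let $u'$ and $u''$ be the values of $u$ at its ends. Since $v\ge u^2$ at both ends and $v$ is linear, its midpoint satisfies

$$v-u^2\ge(u'-u'')^2/4.$$

Hence $|u'-u''|\le2\sqrt E$. The number of steps is therefore at least

$$\frac d{2\sqrt E}=\frac{\gamma^{3/2}\,2^k}{64\sqrt{40}\,lN^2}\ge\frac{\gamma^{3/2}\,2^{lL}}{405\,lN^2}.$$

This proves Theorem 3. □

**Proof of Theorem 1.** For (a), take the largest $L$ with $\epsilon_0\ge\epsilon$. For small $\epsilon$, condition (6) holds, $N=\mathcal O(\log(1/\epsilon))$, and $4^{pL}\ge\epsilon^{-1}/\mathrm{polylog}(1/\epsilon)$. Now apply Theorem 3 with $2^{lL}=(4^{pL})^{l/(2p)}$.

For (b), take the smallest $L$ satisfying (6), and let $\epsilon=\epsilon_0$. Then $L=\Theta(\log l)$ and $2^{lL}=2^{n/4-1}$. The coefficients in (5) are integers of absolute value at most $4$. The numbers $d,m_i,\kappa,\epsilon_0$ are quotients of integers bounded by $\mathrm{poly}(n)$, and so are all coefficients in (7). □

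### 3.2 A Matching Upper Bound

For an iterate, define

$$K:=2n_W+M\,e^Tw/\mu.$$

Applying (3) with an optimal $x'$ shows that every $1/2$-centered iterate is $\mu K$-optimal.

**Algorithm 1 (Predictor-Corrector Algorithm with Simultaneous Absorption)**

**Step 1 (Initialization):** Start from the point in Assumption 2, with $W=\emptyset$ and $\mu=\mu^1$.

**Step 2 (Progress):** In the infeasible version, take a predictor step. In the fixed-barrier version, take a predictor step if $w=0$, and otherwise a feasibility step with $w'=w$ and unchanged $\mu$. Use the largest $\alpha\le1$ for which the whole step is $1/2$-centered.

**Step 3 (Corrector):** Take centering steps with $\beta=1$ until one has full length. Return to Step 2.

**Augmentation:** Cut off any step at the point beyond which some $i\notin W$ would violate $r_i\ge\mu/\tau$. Add one such inequality by (R2), and go to Step 3.

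**Termination:** Stop as soon as $\mu K\le\epsilon$, cutting off the current step at that point.

By Lemma 2.4, Step 2 always starts from a $1/4$-centered iterate. At most $l+1$ steps are cut off, and each execution of Step 2 is followed by at most one full centering step. It therefore suffices to count the executions of Step 2 that are not cut off. We may assume that the algorithm does not stop at its starting point.

**Proof of Theorem 2(a).** In the infeasible version, $w/\mu$ and $K$ are constant between additions. Just before an addition we have $\mu>\epsilon/K$. The addition replaces $K$ by

$$K+2+M\tau/\mu\le K(2+M\tau/\epsilon)=KB.$$

Hence $K\le\bar K:=2nB^l$ and $\mu\ge\epsilon/\bar K$ throughout.

We bound the number of steps by an integral along the centers, in the spirit of [12]. Fix $W$, put $\eta=1/\mu$, and let $\hat x^*(\eta)$ be the center. It is differentiable by the implicit function theorem. Write $\dot x$ for its derivative and $\sigma(\eta)=\|(\hat X^*)^{-1}\dot x\|$.

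Because $w/\mu$ is constant, differentiating the optimality conditions shows that $\hat c+(\hat X^*)^{-2}\dot x$ lies in the range of $\hat A^T$. Consequently,

$$-\hat c^T\dot x=\sigma^2,\qquad -\hat c^T\Delta\le\sigma\,\|(\hat X^*)^{-1}\Delta\|\quad\text{for all }\Delta\in\ker\hat A. \tag{10}$$

Consider a predictor step from $(\hat x,\mu)$ that is not cut off. Its length is at least $\alpha_0$. For $\alpha\le\alpha_0$ and $\eta=1/\mu(\alpha)$, Lemmas 2.2 and 2.3(a) give $\hat x^*(\eta)\ge\hat x/3$. Lemma 2.3(b) and (10) then give $\frac34\mu\lambda^2\le3\lambda\sigma(\eta)$, so $\eta\sigma(\eta)\ge\lambda/4$. Over this step, therefore,

$$\int\Big(\frac1\eta+\sigma\Big)\,d\eta\ \ge\ \Big(1+\frac\lambda4\Big)\alpha_0\ \ge\ \frac1{12}. \tag{11}$$

Next let $[\eta',\eta'']$, with $\eta''\le2\eta'$, be an interval traversed with fixed $W$. By Lemma 2.2, $r_i(x^*(\eta''))\le2M$ for $i\in W$. Apply (3) at the center for $\eta'$, with $x'=x^*(\eta'')$. Together with (10), this gives

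$$\int_{\eta'}^{\eta''}\sigma^2\,d\eta=c^Tx^*(\eta')-c^Tx^*(\eta'')\le\frac{2K}{\eta'}.$$

By the Cauchy–Schwarz inequality, the integral of $1/\eta+\sigma$ over this interval is at most $1+\sqrt{2\bar K}$.

Assumptions 1 and 2 imply $\mu^1\le M\tau$. The whole range of $\eta$ thus splits into at most $l+1+\log_2(B\bar K)$ such intervals. Comparison with (11) proves the bound. □

### 3.3 Polynomiality When the Barrier Parameter Waits

#### 3.3.1 Simultaneous Absorption

We use the optimal barrier value as a potential, a familiar device in the analysis of build-up methods [3].

**Proof of Theorem 2(b).** The parameter $\mu$ changes only when $w=0$, so $\mu\ge\epsilon/(2N)$ throughout. By Lemma 2.3(c), there are $\mathcal O(\sqrt N\log(NB))$ predictor steps that are not cut off. A full feasibility step sets $w=0$, so there are at most $l$ of those.

By Lemma 2.5, any other feasibility step that is not cut off has length $\alpha\ge\mu/(6w^Tr_W(x))$. Evaluate the new barrier function at the old center. By Lemma 2.2, $\Phi$ decreases by at least

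$$\frac{\alpha\,w^Tr_W(x^*)}{\mu}\ge\frac{\alpha\,w^Tr_W(x)}{2\mu}\ge\frac1{12}.$$

An addition increases $F$ at the current point by $1+\ln(M\tau/\mu)$. By Lemma 2.2, it increases $\Phi$ by at most $5/4+\ln(M\tau/\mu)$. Centering steps do not change $\Phi$.

Consider the phase from the end of one predictor step to the start of the next, or to termination. Let $F_0$ and $\Phi_0$ belong to its beginning, where $w=0$. All terms added to $F_0$ during the phase are nonnegative at feasible points, because $w\ge0$ and $r_i\le M$. Throughout the phase,

$$\Phi\ge F(x)-\tfrac14\ge F_0(x)-\tfrac14\ge\Phi_0-\tfrac14.$$

A phase with $l'\ge1$ additions therefore has $\mathcal O(l'\log(NB))$ feasibility steps, and a phase without additions has none. Summing over the phases proves the bound. □

#### 3.3.2 Recursive Absorption

We recall Algorithms 2 and 3 of [5], in which centrality is measured against the *average* $\hat x^T\hat s/n_W$. The outer loop alternates predictor and centering steps with $w=0$. It stops at $\hat x^T\hat s\le\epsilon$ and never steps below this value.

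Adding inequality $i$ starts a *call*. The call records the current average as its parameter $\mu$, and repeats the following cycle until $w_i=0$.

1. Take a centering step with target $\mu$.
2. Take a feasibility step for $w_i$ alone. Use the largest $\alpha\le1$ for which the step stays $1/2$-centered and the average changes by a factor within $1\pm1/(11\sqrt{n_W})$.
3. Take a centering step with target $\mu$.

If another inequality cuts off a centering step, a nested call starts at the point reached. After it returns, the centering step is repeated.

Two cases are not covered in [5], and we complete the description as follows.

- Step 2 may raise the average, so that some $j\notin W$ is already below its threshold. We then treat the next centering step as cut off at length zero, and add $j$ with $z_j=0$ and with $r_jt_j$ equal to the average. All thresholds held before step 2, so $t_j\le12\tau/11$.
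- A nested call from step 3 may enlarge $n_W$ so much that the target $\mu$ no longer satisfies the hypothesis of Lemma 2.4. We then approach $\mu$ through several centering steps, each with the admissible target nearest to $\mu$. The average is within a factor $1\pm1/11$ of $\mu$, so this costs $\mathcal O(\sqrt N)$ extra steps per nested call.

A nested call returns with the average it started with, the older residuals unchanged, and all newer residuals zero. By Lemma 2.4, each step 2 thus starts from a $1/4$-centered iterate whose average is the parameter of its call.

The following estimate removes both the factor $1/\epsilon$ and the exponential factor from the analysis in [5].

**Lemma 3.4** *At the start of each feasibility step in the call for inequality $i$, we have $w_ir_i(x)\le3N\mu$.*

**Proof.** Let $x^0$ and $w^0$ be the point and residual just before $i$ was added. The current perturbed objective is $C_{w^0}+w_ir_i$. Both $x^0$ and $x$ satisfy all inequalities of (1), including those added in between. We can therefore apply (3) in both directions:

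$$C_{w^0}(x^0)\le C_{w^0}(x)+N\mu,$$

$$C_{w^0}(x)+w_ir_i(x)\le C_{w^0}(x^0)+w_ir_i(x^0)+N\mu.$$

Add these inequalities. Since $w_i$ has not increased since the addition, $w_ir_i(x^0)\le\mu$, and the claim follows. □

**Proof of Theorem 2(c).** If $\alpha\le\mu/(15w_ir_i)$, Lemma 2.5 gives $\alpha\|\hat X\Delta\hat s\|\le\mu/11$. The average then changes by at most $\mu/(11\sqrt{n_W})$. The products stay within distance $(\frac14+\frac1{11})\mu<\frac12\cdot\frac{10}{11}\mu$ of their average. So step 2 has length at least $\min\{1,\mu/(15w_ir_i)\}$.

By Lemma 3.4, each cycle multiplies $w_i$ by at most $1-1/(45N)$. The step is full once $w_i\le\mu/(15M)$. Since $w_i\le2\tau$ initially, a call has $\mathcal O(N\ln(30M\tau/\mu))$ cycles, not counting those of nested calls.

A call from the outer loop has $\mu\ge\epsilon/N$. A call at depth $j$ has $n_W\ge j$, so the calls nested directly in it have a parameter at least $1-1/(11\sqrt j)$ times its own. Every call therefore satisfies

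$$\ln\frac1\mu\le\ln\frac N\epsilon+\sum_{j=1}^l\frac1{10\sqrt j}\le\ln\frac N\epsilon+\frac{\sqrt l}5.$$

The $l$ calls thus take $\mathcal O\big(lN(\log(NB)+\sqrt l)\big)$ steps in total. This includes the steps that are cut off and the extra centering steps.

In the outer loop, a predictor step that is cut off is followed by an addition or by termination, so there are $\mathcal O(l+1)$ of those. By Lemma 2.3(c), there are $\mathcal O(\sqrt N\log(NB))$ others. □

## 4 Concluding Remarks

The bound of Engau and Anjos can be improved to a polynomial in $n$, $l$ and $\log(2+M\tau/\epsilon)$, and simultaneous absorption at a fixed barrier parameter makes it nearly linear in $l$. The further step to an infeasible method with the usual coupling of residuals and barrier parameter fails. On the problems of Theorem 1(b), such a method needs more steps than even the exponential bound of [5] allows for the recursive algorithm.

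The lower bound depends on (R1)–(R3). It does not cover methods that remove inequalities, restart, or reset multipliers in violation of (R3), and it says nothing about typical instances. We have shown the exponent $l/(2p)$ to be sharp only for $p=1$, and we do not claim that the bounds in Theorem 2(b) and (c) are optimal.
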